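\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gw}{\operatorname{gw}}

\title{On the Optimal Size of Coresets for the Modified Lasso\\ and $\ell_q$ Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst case size of coresets for the regularized regression problem $\|Ax-b\|_2^2+\lambda\|x\|_q^2$, $1\le q\le 2$. Chhaya, Dasgupta and Shit called the case $q=1$ the modified lasso. By reducing it to ridge regression they obtained coresets of size $O(s\log s/\epsilon^2)$, where $s$ is the statistical dimension of $A$. Spectral sparsification improves this to $O(s/\epsilon^2)$. We show that the optimal size is $\Theta(s/\epsilon^q+\min\{s/\epsilon^2,s^{3/2}/\epsilon\})$, and that it drops to $\Theta(s/\epsilon^q)$ when $\|A\|^2=O(\lambda)$. The exponent of the accuracy is therefore the index of the regularizing norm, and the modified lasso has strong coresets of size linear in $1/\epsilon$. More generally, we prove lower and upper bounds that match up to constant factors for all $s\ge2$, all $\epsilon\le1/2$ and every bound $\kappa\ge2$ on $\|A\|^2/\lambda$. The lower bounds come from explicit examples. Their optimality rests on a new dimension free discrepancy bound for quadratic forms on sparse vectors.
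\end{abstract}

\section{Introduction}
A coreset for a regression problem is a reweighted subset of the data that preserves the objective, at every parameter vector, up to a factor $1\pm\epsilon$. A regularizer is evaluated exactly and can absorb part of the error, so regularized problems may have smaller coresets. For ridge regression this effect is measured by the statistical dimension $s$, which takes the place of the number of features \cite{acw}.

Chhaya, Dasgupta and Shit \cite{cds} asked which other regularizers help. They showed that the lasso penalty does not, because it scales differently from the loss, and they proposed the modified lasso $\|Ax-b\|_2^2+\lambda\|x\|_1^2$ instead. They also proved that a ridge coreset is a coreset for every penalty $\lambda\|x\|_q^2$ with $1\le q\le2$. That argument uses only $\|x\|_q\ge\|x\|_2$, so it gives the same size for every $q$. In this paper we find out how much it loses. Our first result is a lower bound, obtained from weighted complete bipartite graphs. We then show that no input is harder than these examples by more than a constant factor.

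\subsection{Our Contributions}
All constants depend only on $q$. The numbers of rows and columns of $A$ are arbitrary.
\begin{itemize}
\item For $1\le q\le2$ we show that the optimal coreset size, in terms of $s$ and $\epsilon$, is
\[
\Theta\Big(\frac{s}{\epsilon^q}+\min\Big\{\frac{s}{\epsilon^2},\frac{s^{3/2}}{\epsilon}\Big\}\Big).
\]
For the modified lasso, the reduction to ridge regression is thus optimal when $\epsilon\ge s^{-1/2}$, and loses a factor $\Theta(1/(\epsilon\sqrt s))$ otherwise.
\item We determine the dependence on $\lambda$ as well (Theorem \ref{thm:main}). Suppose that $\|A\|^2\le\kappa\lambda$. For constant $\kappa$ the optimal size is $\Theta(s/\epsilon^q)$. For the modified lasso with $s\ge\epsilon^{-2}$ it is
\[
\Theta\Big(\frac s\epsilon\,\min\Big\{\kappa,\ \sqrt{\kappa\log\big(e+\tfrac1{\kappa\epsilon^2}\big)},\ \frac1\epsilon\Big\}\Big).
\]
\item Our main tool concerns vectors with $\|u_i\|_2\le1$ and $\sum_iu_iu_i^T\preceq tI$. We show that the matrices $u_iu_i^T$ have a partial coloring with discrepancy $O(\sqrt{k\log(et/k)})$ on all $k$-sparse unit vectors, for all $k\le t$ at once, in any dimension (Theorem \ref{thm:sparse}).
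\item For $q>2$ we show that no bound in terms of $s$, $\kappa$ and $\epsilon$ exists.
\end{itemize}

\subsection{Organization of the Paper}
Section 2 compares our results with earlier work. Section 3 contains the definitions, the main theorem and the published results that we use. Section 4 proves the lower bounds. Section 5 develops the discrepancy estimates, and Section 6 turns them into coresets. Section 7 concludes.

\section{Related Work}
The closest work is \cite{cds}, whose bound $O(s\log s/\epsilon^2)$ comes from ridge leverage score sampling \cite{acw}. Cohen, Nelson and Woodruff \cite{cnw} gave a stable rank version of the sparsification theorem of Batson, Spielman and Srivastava \cite{bss}. It yields ridge coresets of size $O(s/\epsilon^2)$, and by \cite{cds} these work for all $q\le2$. This is the best previous bound in terms of $s$ that we know of. We know of no earlier lower bound for $q<2$ beyond the trivial $\Omega(s)$. Exact coresets of size $O(d^2)$ also exist \cite{mjf}, but the number $d$ of features can be arbitrarily larger than $s$.

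Sizes linear in $1/\epsilon$ are known for weaker guarantees. The ridge coresets of Kacham and Woodruff \cite{kw} have size $O(s/\epsilon)$ and preserve an approximate minimizer. Graphical spectral sketches \cite{chu,lwz} preserve a fixed query or a given list of queries. Our coresets preserve the objective at every query. Mai et al.\ \cite{mai} study oblivious sketches for the lasso, which mix rows. Alishahi et al.\ \cite{amop} give nearly tight sampling bounds for regularized classification with Lipschitz losses.

Several of our techniques are borrowed. Sparsification by repeated partial coloring is due to Reis and Rothvoss \cite{rr20}; see also \cite{jrt}. The idea of removing high variance directions before applying the matrix inequality of \cite{bbvh} is due to Bansal, Jiang and Meka \cite{bjm}. Counting connected sets to remove a dependence on the dimension follows Bilu and Linial \cite{bl}. The sorted block decomposition comes from compressed sensing \cite{crt}, and our use of Chebyshev polynomials is the usual analysis of the Lanczos method. In the lower bound we use the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}. The simplest of our examples, a star, is a familiar hard instance for row selection; see e.g.\ \cite{gp}.

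\section{Notations and Preliminaries}
The $i$th row of $A$ is $a_i^T$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A \emph{contraction} is a matrix $N$ with $\|N\|\le1$, and $N_j$ denotes its $j$th column. We write $q'$ for the conjugate exponent of $q$ and $\gamma_n$ for the standard Gaussian measure on $\R^n$. The letter $g$ denotes a standard Gaussian vector, and $\gw(T)=\Ex\sup_{y\in T}g^Ty$. Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $q$ and may change from line to line.

\subsection{Coresets}
Fix $\lambda>0$ and let $F(x)=\|Ax-b\|_2^2+\lambda\|x\|_q^2$. An \emph{$\epsilon$-coreset} is a vector $w$ of nonnegative row weights such that
\[
\Big|\sum_i(w_i-1)(a_i^Tx-b_i)^2\Big|\le\epsilon F(x)\qquad\text{for all }x.
\]
Its size is the number of nonzero weights. The statistical dimension of a matrix with singular values $\sigma_j$ is
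\[
sd_\lambda(A)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}=\tr\big(I-(I+AA^T/\lambda)^{-1}\big).
\]
It is at most $\|A\|_F^2/\lambda$. Appending a column increases it by at most $1$, since the matrix inside the trace changes by a matrix of rank and norm at most one.

Let $m_q(s,\kappa,\epsilon)$ be the supremum of the smallest $\epsilon$-coreset size over all $(A,b,\lambda)$, of all dimensions, with $sd_\lambda(A)\le s$ and $\|A\|^2\le\kappa\lambda$. Throughout, $s\ge2$, $2\le\kappa\le\infty$ and $0<\epsilon\le1/2$. Put
\[
\psi(a)=\min\{\sqrt a,\ \sqrt\kappa\,a^{1-1/q}\},\qquad L=\log\Big(e+\frac1{\kappa\epsilon^2}\Big),
\]
\[
\tau=\begin{cases}
\min\{\epsilon^{-2},\ (\sqrt\kappa/\epsilon)^q\}&\text{if }1<q\le2,\\
\min\{\epsilon^{-2},\ \kappa/\epsilon,\ \sqrt{\kappa L}/\epsilon\}&\text{if }q=1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $1\le q\le2$,
\[
m_q(s,\kappa,\epsilon)=\Theta\Big(s\cdot\min\Big\{\tau,\ \ s+\epsilon^{-q}+\frac{\psi(s)}\epsilon\Big\}\Big).
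\]
The lower bound holds even if $b=0$ and negative weights are allowed.
\end{theorem}

\subsection{Gaussian Measure and Discrepancy}
We use the following results.
\begin{itemize}
\item[(T1)] (Gaussian correlation \cite{royen}.) Closed symmetric convex sets satisfy $\gamma_n(\mathcal K\cap\mathcal K')\ge\gamma_n(\mathcal K)\gamma_n(\mathcal K')$.
\item[(T2)] (\cite[Theorem 6]{rr23}.) Let $\mathcal K\subseteq\R^n$ be symmetric and convex with $\gamma_n(\mathcal K)\ge e^{-\alpha n}$, and let $V$ be a subspace of dimension at least $3n/4$. Then some $\chi\in C_\alpha\mathcal K\cap V\cap[-1,1]^n$ has at least $n/2$ entries in $\{\pm1\}$. The constant $C_\alpha$ depends only on $\alpha$.
\item[(T3)] (\cite[Theorem 1.4]{kls}.) For any vectors $u_1,\dots,u_n$ and any $y\in[-1,1]^n$, there is $\chi\in\{\pm1\}^n$ with $\|\sum_i(\chi_i-y_i)u_iu_i^T\|\le4\|\sum_i(u_iu_i^T)^2\|^{1/2}$.
\item[(T4)] (\cite[(1.11)]{bbvh}.) Let $X(\cdot)$ be a linear map into symmetric $D\times D$ matrices with $\|X(\chi)\|_F\le v\|\chi\|_2$ for all $\chi$. Then $\Ex\|X(g)\|\le C(\|\Ex X(g)^2\|^{1/2}+v\log^{3/2}(2D))$.
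\item[(T5)] (\cite[Lemma 3.4]{tropp}.) Independent random symmetric matrices $Y_j$ satisfy $\Ex\tr\exp(\sum_jY_j)\le\tr\exp(\sum_j\log\Ex e^{Y_j})$.
\item[(T6)] (Majorizing measures \cite{tal}.) Every bounded set $T\subset\R^d$ has subsets $U_\ell$, $\ell\ge0$, with $|U_\ell|\le2^{2^\ell}$ and $\sup_{y\in T}\sum_\ell2^{\ell/2}\operatorname{dist}(y,U_\ell)\le C\gw(T)$.
\end{itemize}
We also use Anderson's inequality, Gaussian concentration and the Riesz--Thorin theorem. Finally, suppose that the coordinates of a centered Gaussian vector $\zeta$ have variances at most $a^2$, with sum at most $a^2R$. Summing their $q'$th moments gives
\begin{equation}\label{eq:moment}
\Ex\|\zeta\|_{q'}\le\sqrt{q'}\,aR^{1/q'}\qquad(2\le q'<\infty).
\end{equation}

\section{Lower Bounds on the Coreset Size}
In this section $\lambda=1$ and $b=0$. We may assume $\kappa<\infty$, because the bound in Theorem \ref{thm:main} is constant in $\kappa$ once $\kappa$ is large. Let $\alpha=\sqrt{\kappa/2}\ge1$.

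For integers $1\le r\le t$, a \emph{gadget} is the matrix $A$ with the $rt$ rows
\[
t^{-1/2}(\alpha e_i,\ \beta e_j)\in\R^r\times\R^t,\qquad(i,j)\in[r]\times[t].
\]
We use two kinds. An \emph{unbalanced} gadget has $\beta=1$. A \emph{balanced} gadget has $r=t$ and $\beta=\alpha$. In both cases
\begin{equation}\label{eq:par}
\|A(u,v)\|_2^2+\|A(u,-v)\|_2^2=2\alpha^2\|u\|_2^2+2\beta^2\frac rt\|v\|_2^2,
\end{equation}
so $\|A\|^2\le\kappa$. The last $t$ columns have squared Frobenius norm $\beta^2r$, so $sd_1(A)\le r+\min\{t,\beta^2r\}\le2r$. Write $\psi_\beta(a)=\min\{\sqrt a,\beta a^{1-1/q}\}$, and define $\psi_\alpha$ in the same way.

\begin{lemma}\label{lem:rect}
If an $\epsilon$-coreset of a gadget vanishes on a nonempty rectangle $I\times J$, then $\psi_\alpha(|I|)\,\psi_\beta(|J|)\le3\epsilon t$.
\end{lemma}
\begin{proof}
Take
\[
u=\frac{\psi_\alpha(|I|)}{\alpha|I|}\mathbf 1_I,\qquad v=\frac{\psi_\beta(|J|)}{\beta|J|}\mathbf 1_J.
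\]
Each of $\alpha\|u\|_2$, $\beta\|v\|_2$, $\|u\|_q$ and $\|v\|_q$ is at most $1$. By \eqref{eq:par}, $F(u,v)+F(u,-v)\le4+8=12$. The signed errors of the coreset at these two queries differ by
\[
\frac{4\alpha\beta}t\sum_{i,j}(w_{ij}-1)u_iv_j=-\frac4t\,\psi_\alpha(|I|)\,\psi_\beta(|J|),
\]
and this is at most $12\epsilon$ in absolute value.
\end{proof}

Call a gadget \emph{hard} if every $\epsilon$-coreset keeps more than half of its rows.

\begin{lemma}\label{lem:hard}
There is $c>0$ such that an unbalanced gadget is hard if $t\le c\max\{\epsilon^{-q},\psi(r)/\epsilon\}$, and a balanced gadget is hard if $t\le c\tau$.
\end{lemma}
\begin{proof}
Suppose that at least half of the entries of the $r\times t$ array $w$ vanish. Then some row of the array has at least $t/2$ zeros and some column has at least $r/2$ zeros. Since $\psi_\alpha(1)=\psi_\beta(1)=1$, Lemma \ref{lem:rect} bounds both $\psi_\beta(t/2)$ and $\psi_\alpha(r/2)$ by $3\epsilon t$. Hence
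\begin{equation}\label{eq:stars}
t\ge\min\Big\{\frac1{25\epsilon^2},\Big(\frac\beta{5\epsilon}\Big)^q\Big\}\qquad\text{and}\qquad t\ge\frac{\psi(r)}{6\epsilon}.
\end{equation}
This settles unbalanced gadgets, and balanced gadgets with $q>1$. It also settles $q=1$ if $\rho=1/(\alpha\epsilon)$ is at most $100$, because then $L=O(1)$.

It remains to treat a balanced gadget with $q=1$ and $\rho>100$. Here \eqref{eq:stars} gives $t\ge\alpha^2\rho/5$. Let $h=\lfloor\min\{\alpha^2,\log_4(\rho/5)\}\rfloor$, so that $1\le h\le t/4$. Choose $I\subseteq[t]$ of size $h$ uniformly at random. A column of the array with $z$ zeros vanishes on $I$ with probability at least $((z-h)_+/t)^h$. This is convex and nondecreasing in $z$, and the average of $z$ is at least $t/2$. So for some $I$, at least $t4^{-h}\ge\alpha^2$ columns vanish on $I$. Lemma \ref{lem:rect} now gives $\sqrt h\,\alpha\le3\epsilon t$. As $h=\Omega(\min\{\kappa,L\})$, we get $t=\Omega(\tau)$.
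\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
The matrix $\sqrt2\,I$ of order $\lfloor s\rfloor$ needs all of its rows. So $m_q=\Omega(s)$, which covers the cases below in which $t$ rounds to zero.

Given a hard gadget with $2r\le s$, form the block diagonal matrix of $\lfloor s/(2r)\rfloor$ copies. Its statistical dimension is at most $s$, and a coreset for it restricts to a coreset for each copy. Therefore $m_q\ge st/8$.

The balanced gadget with $t=\lfloor\min\{s/2,c\tau\}\rfloor$ gives $m_q=\Omega(s\min\{s,\tau\})$. This suffices if $s\ge\tau$. Otherwise it gives $\Omega(s^2)$, and we use two unbalanced gadgets for the remaining terms. The choice $r=1$, $t=\lfloor c\epsilon^{-q}\rfloor$ gives $\Omega(s\epsilon^{-q})$. The choice $r=\lfloor s/2\rfloor$, $t=\lfloor c\psi(r)/\epsilon\rfloor$ gives $\Omega(s\psi(s)/\epsilon)$ if $t\ge r$. If $t<r$, then $s\psi(s)/\epsilon=O(s^2)$ already. No step used the signs of the weights.
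\end{proof}

The restriction to $q\le2$ is necessary.

\begin{theorem}
If $q>2$, then $m_q(2,2,1/2)=\infty$.
\end{theorem}
\begin{proof}
Let $A$ have $n$ rows. Row $i$ equals $(nD)^{-1/2}$ on its own block of $D$ columns and is zero elsewhere. Then $\|A\|_F=1$. At the indicator vector of block $i$, only row $i$ has nonzero loss. That loss is $D/n$, while the penalty is $D^{2/q}$. For large $D$, no row can be dropped.
\end{proof}

\section{Partial Colorings for Sparse Queries}\label{sec:disc}
Throughout this section $t\ge2$, and $u_1,\dots,u_n\in\R^d$ satisfy
\begin{equation}\label{eq:frame}
\|u_i\|_2\le1,\qquad\sum_iu_iu_i^T\preceq tI.
\end{equation}
Write $E=E(\chi)=\sum_i\chi_iu_iu_i^T$. As a linear map from $\ell_2^n$ to matrices with the Frobenius norm, $E(\cdot)$ has squared singular values summing to $\sum_i\|u_i\|_2^4\le n$. Let $\mathcal H$ be the orthogonal complement of its right singular vectors with singular value above $3$. It has codimension at most $n/9$. Let $\Pi$ be the projection onto $\mathcal H$, and put $X(\chi)=E(\Pi\chi)$ and $X=X(g)$. Then
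\begin{equation}\label{eq:X}
\|X(\chi)\|_F\le3\|\chi\|_2,\qquad\Ex X^2\preceq tI,\qquad\Ex\|X\|_F^2\le n.
\end{equation}
For the last two bounds, note that $E(g)-X$ is centered and independent of $X$, so $\Ex X^2\preceq\sum_i\|u_i\|_2^2u_iu_i^T$. The first bound shows that $x^TXy$ has variance at most $9\|x\|_2^2\|y\|_2^2$.

Call a condition on $\chi$ \emph{cheap} if it holds on $\mathcal K\cap\mathcal H$ for some closed symmetric convex set $\mathcal K$ with $\gamma_n(\mathcal K)\ge e^{-Cn}$. By (T1), a bounded number of cheap conditions are cheap together. Also by (T1), a finite family of closed symmetric convex conditions is cheap if their failure probabilities at $\chi=g$ are each at most $1/2$ and sum to $O(n)$. Since $E(\chi)=X(\chi)$ on $\mathcal H$, we may compute these probabilities for $X$ in place of $E$.

\subsection{Spectral, Entrywise and Mixed Bounds}
\begin{lemma}\label{lem:basic}
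Let $N,N'$ be contractions with $d$ rows. The following conditions are cheap.
\begin{itemize}
\item[(i)] $\|E\|\le4\sqrt t$.
\item[(ii)] Every entry of $N^TEN'$ is at most $5$ in absolute value.
\item[(iii)] $\sup_{y\in T}\|N^TEy\|_{q'}\le C(t^{1/q'}+\gw(T))$, for a given $1<q\le2$ and a given subset $T$ of the Euclidean unit ball.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\mathcal K=\{\chi:\|E(\chi)\|\le4\sqrt t\}$. By (T3), $2^n$ translates of $\mathcal K$ cover $[-1,1]^n$. Anderson's inequality gives $\gamma_n(\mathcal K)\ge2^{-n}\gamma_n([-1,1]^n)\ge4^{-n}$.

(ii) The entries of $N^TXN'$ have variances at most $9$, with sum at most $n$. By Chebyshev's inequality the failure probabilities are at most $9/25$, with sum at most $n/25$.

(iii) Let $\mu=\sqrt{q'}\,t^{1/q'}$. For fixed $y$, the function $\|N^TX(g)y\|_{q'}$ is $3\|y\|_2$-Lipschitz in $g$. By \eqref{eq:moment} and \eqref{eq:X}, its mean is at most $3\mu\|y\|_2$. Let $\ell_0$ be the least integer with $2^{\ell_0/2}\ge\mu$. For $\ell\ge\ell_0$, Gaussian concentration gives
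\[
\Pr\big(\|N^TXy\|_{q'}>15\cdot2^{\ell/2}\|y\|_2\big)\le e^{-8\cdot2^\ell}.
\]
Take the sets $U_\ell$ from (T6). Apply this bound to the at most $2\cdot8^{2^\ell}$ vectors of $U_\ell\cup(U_{\ell+1}-U_\ell)$, for every $\ell\ge\ell_0$. The total failure probability is below $1/2$. For $y\in T$, let $y_\ell$ be its nearest point in $U_\ell$, and write $y=y_{\ell_0}+\sum_{\ell\ge\ell_0}(y_{\ell+1}-y_\ell)$. Outside the failure event this gives $\|N^TXy\|_{q'}\le C(\mu+\gw(T))$.
\end{proof}

\subsection{A Dimension Free Bound on Sparse Vectors}
Fix a contraction $N$ with $d$ rows. For an integer $k\ge1$ let
\[
T_k=\{N\xi:\ |\operatorname{supp}\xi|\le k,\ \|\xi\|_1\le\sqrt k,\ \|N\xi\|_2\le1\}.
\]
Put $\phi(k)=\sqrt{k\log(et/k)}$ for $k\le t$, and $\phi(k)=\sqrt t$ for $k>t$.

\begin{theorem}\label{thm:sparse}
The condition that $|z^TEz|\le C\phi(k)$ for all $k\ge1$ and all $z\in T_k$ is cheap.
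\end{theorem}

A union bound over supports would put the number of columns of $N$ inside the logarithm. To get $t$ there instead, we prove an estimate on small sets of columns and then glue these estimates together along a graph of bounded degree.

Let $k\le t$ and $\Delta=C_1\phi(k)$, where $C_1\ge1$ is a large absolute constant. Call a set $W$ of column indices \emph{$k$-good} for $\chi$ if
\begin{equation}\label{eq:good}
|(Ny)^TX(\chi)Ny|\le\Delta\Big(\|Ny\|_2^2+\sum_{j:\,\nu_j>0}\frac{y_j^2}{\nu_j}\Big)
\end{equation}
for every $\nu\in\mathbb Z_{\ge0}^W$ with $\|\nu\|_1\le2k$ and every $y$ supported on $\operatorname{supp}\nu$. This is a closed symmetric convex condition on $\chi$.

\begin{lemma}\label{lem:local}
The probability that $W$ is not $k$-good for $g$ is
\begin{itemize}
\item[(i)] at most $t^{-15k}$, if $k\le t^{0.9}$ and $|W|\le k$;
\item[(ii)] at most $e^{-2k}$, if $k\le t$ and $\log|W|\le k^{1/3}$.
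\end{itemize}
\end{lemma}
\begin{proof}
Compress $X$ to the span of the columns $N_j$, $j\in W$. This space has dimension at most $|W|$, and \eqref{eq:X} still holds.

(i) A $1/4$-net of the unit sphere gives $\Pr(\|X\|>\Delta)\le2\cdot9^ke^{-\Delta^2/72}$. Since $\Delta^2\ge C_1^2k(\log t)/10$, this is at most $t^{-15k}$.

(ii) We cover the vectors $Ny$ by random ellipsoids, and show that $X$ is small on almost all of them. Let $\Psi(B)=\Ex[XBX]$. This linear map preserves the semidefinite order, and $\Psi(I)\preceq tI$. The variance bound after \eqref{eq:X} gives $\Psi(B)\preceq9\tr(B)I$ for $B\succeq0$. For $\omega\in\mathbb Z_{\ge0}^W$ put
\[
H_\omega=\sum_{j\in W}\omega_jN_jN_j^T,\qquad R_\omega=I-(I+H_\omega)^{-1},\qquad X_\omega=R_\omega^{1/2}XR_\omega^{1/2}.
\]
Then $0\preceq R_\omega\preceq I$ and $R_\omega\preceq H_\omega$. Call $\omega$ \emph{tame} if $\Psi(R_\omega)\preceq54kI$. Let $\delta=k/(6t)$ and $p=\delta^{2k}/2$. Draw the $\omega_j$ independently of each other and of $g$, with $\Pr(\omega_j=a)=(1-\delta)\delta^a$. We claim that
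\begin{equation}\label{eq:cover}
\Pr\nolimits_\omega(\omega\ge\nu\text{ and }\omega\text{ is tame})\ge p\qquad\text{whenever }\|\nu\|_1\le2k.
\end{equation}

To see this, let $B_j=\Psi(N_jN_j^T)/9$. Then $0\preceq B_j\preceq I$, and $\sum_jB_j\preceq tI$ because $NN^T\preceq I$. For $0\le x\le1$, convexity and $\delta\le1/6$ give
\[
\Ex e^{\omega_jx}\le1+\frac{(e-1)\delta}{1-e\delta}\,x\le e^{6\delta x}.
\]
By (T5), $\Ex\tr\exp(\sum_j\omega_jB_j)\le|W|e^k\le e^{2k}$. So $\Psi(H_\omega)\preceq36kI$ with probability at least $1/2$. The matrix $R_{\omega+\nu}-R_\omega$ is positive semidefinite, with rank at most $2k$ and norm at most $1$. Hence $\Psi(R_{\omega+\nu})\preceq\Psi(H_\omega)+18kI$, and $\omega+\nu$ is tame with probability at least $1/2$. Adding $\nu$ to an outcome multiplies its probability by $\delta^{\|\nu\|_1}$. This proves \eqref{eq:cover}.

Now fix a tame $\omega$. We have $\Ex X_\omega^2=R_\omega^{1/2}\Psi(R_\omega)R_\omega^{1/2}\preceq54kI$. By (T4) with $v=3$, and since $\log|W|\le k^{1/3}$, we get $\Ex\|X_\omega\|\le C\sqrt k$. The norm is $3$-Lipschitz in $g$, and $2k+\log(1/p)=O(\phi(k)^2)$. So for large $C_1$,
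\[
\Pr\nolimits_g(\|X_\omega\|>\Delta)\le pe^{-2k}.
\]
By Fubini's theorem and Markov's inequality, all $g$ outside an event of probability at most $e^{-2k}$ satisfy
\[
\Pr\nolimits_\omega(\omega\text{ is tame and }\|X_\omega\|>\Delta)<p.
\]
Fix such a $g$, and let $\nu,y$ be as in \eqref{eq:good}. By \eqref{eq:cover}, some $\omega\ge\nu$ has $\|X_\omega\|\le\Delta$. The vector $z=Ny$ is a combination of the vectors $\sqrt{\omega_j}N_j$ with coefficients $y_j/\sqrt{\omega_j}$. So it lies in the range of $H_\omega$ and satisfies $z^TH_\omega^+z\le\sum_jy_j^2/\nu_j$, where $^+$ denotes the pseudoinverse. Therefore
\[
|z^TXz|\le\Delta\,z^TR_\omega^+z=\Delta\,(\|z\|_2^2+z^TH_\omega^+z),
\]
which gives \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Impose $\|E\|\le4\sqrt t$. This handles $k>t$, and it lets us assume that $t$ exceeds any given absolute constant.

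\textbf{Step 1: few columns.} Project the columns of $N$ onto the span of the $u_i$. This does not change $z^TEz$ or increase $\|z\|_2$, and afterwards $\|N\|_F^2\le n$. Then delete the columns of norm below $1/t$. A vector $z\in T_k$ with $k\le t$ moves by at most $t^{-1/2}$. So $z^TEz$ changes by at most $12$, and the new vector lies in twice the new set $T_k$. We may therefore assume that $N$ has at most $nt^2$ columns.

\textbf{Step 2: a graph on the columns.} Let $K=N^TN$ and $G=N^TX(\chi)N$, and let $\sigma_{jl}^2$ be the variance of $N_j^TXN_l$. Join $j\ne l$ by an edge if $\sigma_{jl}>t^{-2}$ or $|K_{jl}|>1/t$. Since $\sum_l\sigma_{jl}^2\le t$ and $\sum_lK_{jl}^2\le1$, each closed neighborhood has at most $t^5+t^2+1\le t^6$ vertices. Encoding a connected set by a walk around a spanning tree shows that there are at most $nt^{2+12a}$ connected sets of size at most $a$.

Impose $|G_{jl}|\le1/t$ for all distinct nonadjacent $j,l$. By the fourth moment, each of these conditions fails with probability at most $3\sigma_{jl}^4t^4\le3\sigma_{jl}^2\le1/2$. The probabilities sum to at most $3n$, so this family is cheap.

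\textbf{Step 3: local conditions.} For each $k\le t$ we require every member of a family $\mathcal W_k$ to be $k$-good.

If $k\le t^{0.9}$, let $\mathcal W_k$ consist of the connected sets of size at most $k$. By Lemma \ref{lem:local}(i), the failure probabilities sum to at most $nt^{2-3k}\le n/t$.

If $k>t^{0.9}$, let $h=\lceil k^{1/4}\rceil$. For each connected set $J$ of size at most $k^{0.9}$, put into $\mathcal W_k$ the set $W$ of vertices within distance $h$ of $J$. For large $t$ we have $\log|W|\le\log k+6h\log t\le k^{1/3}$. By Lemma \ref{lem:local}(ii), the failure probabilities sum to at most $nt^{2+12k^{0.9}}e^{-2k}\le n/t$.

Summing over $k$, all of these conditions together are cheap.

\textbf{Step 4: gluing.} Fix $\chi\in\mathcal H$ satisfying the imposed conditions. Let $N\xi\in T_k$, with $k\le t$ and $\xi$ as in the definition of $T_k$. Restrict all matrices to $S=\operatorname{supp}\xi$. Put $\nu_j=\lceil\sqrt k\,|\xi_j|\rceil$ and $D=\operatorname{diag}(1/\nu_j)_{j\in S}$. Then
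\[
\|\nu\|_1\le2k,\qquad D\preceq I,\qquad\xi^TD\xi\le1,\qquad\|y\|_1^2\le2k\,y^TDy\quad\text{for all }y\in\R^S,
\]
the last by Cauchy--Schwarz. Obtain $\tilde G,\tilde K$ from $G,K$ by zeroing the entries at distinct nonadjacent pairs. Those entries are at most $1/t$ in absolute value, so $G-\tilde G$ and $K-\tilde K$ lie between $-2D$ and $2D$. Fix a sign and put $Y=\Delta(\tilde K+6D)\pm\tilde G$. As $\Delta\ge1$,
\begin{equation}\label{eq:Y}
\Delta(K+2D)\pm G\ \preceq\ Y\ \preceq\ \Delta(K+10D)\pm G.
\end{equation}
By the left inequality and \eqref{eq:good}, $Y$ is positive definite on $S\cap W$ for every $W\in\mathcal W_k$. We will show that $\xi^TY\xi\ge-\sqrt k$. The right inequality, used with both signs, then gives $|\xi^TG\xi|\le11\Delta+\sqrt k$, which proves the theorem.

If $k\le t^{0.9}$, then $Y$ is block diagonal over the connected components of $S$. They belong to $\mathcal W_k$, so $Y\succeq0$.

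Suppose that $k>t^{0.9}$. Call $j\in S$ \emph{heavy} if $|\xi_j|>k^{-1/10}$, and \emph{light} otherwise. We use the subscripts $\mathrm H$ and $\mathrm L$ for the corresponding blocks. There are at most $k^{3/5}$ heavy vertices, and $\|\xi_{\mathrm L}\|_2^2\le k^{2/5}$.

For $j\in S$, let $S_j$ be the set of vertices reachable from $j$ by a walk inside $S$ in which at most $h$ steps end at a light vertex. Choose one such walk to each heavy vertex of $S_j$, and let $J$ be the union of these walks and $\{j\}$. Then $J$ is connected, and $|J|\le1+(h+1)k^{3/5}\le k^{0.9}$. Any such walk has at most $h$ steps after its last heavy vertex, or in total if it has no heavy vertex. So every vertex of $S_j$ is within distance $h$ of $J$. It follows that $Y$ is positive definite on each $S_j$.

Each connected component of the heavy vertices lies in some $S_j$, so $Y_{\mathrm{HH}}\succ0$. Consider the Schur complement
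\[
Z=Y_{\mathrm{LL}}-Y_{\mathrm{LH}}Y_{\mathrm{HH}}^{-1}Y_{\mathrm{HL}}.
\]
Since $\xi^TY\xi\ge\xi_{\mathrm L}^TZ\xi_{\mathrm L}$, it suffices to prove $Z\succeq-k^{1/10}I$. By \eqref{eq:Y}, $Z\preceq\Lambda I$, where $\Lambda=11\Delta+4\sqrt t=O(\sqrt t)=O(k^{5/9})$. Moreover, an off diagonal entry $Z_{jl}$ vanishes unless $j$ and $l$ are joined by a walk whose interior vertices are all heavy.

Assume that $Z$ has an eigenvalue below $-k^{1/10}$. A corresponding unit eigenvector has a coordinate $j$ whose square is at least $1/k$. Let $p_h$ be the Chebyshev polynomial of degree $h$, and define
\[
y_{\mathrm L}=p_h(I-2Z/\Lambda)\,e_j,\qquad y_{\mathrm H}=-Y_{\mathrm{HH}}^{-1}Y_{\mathrm{HL}}\,y_{\mathrm L}.
\]
The vector $y$ is supported on $S_j$, so $y^TYy\ge0$. On the other hand, $|p_h|\le1$ on $[-1,1]$, and $p_h(1+2x)\ge\frac12(1+2\sqrt x)^h$ for $x\ge0$. Expanding $e_j$ in eigenvectors of $Z$ gives
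\[
y^TYy=y_{\mathrm L}^TZy_{\mathrm L}\le\Lambda-\frac{k^{1/10}}{4k}\Big(1+2\sqrt{k^{1/10}/\Lambda}\Big)^{2h}.
\]
Since $h\sqrt{k^{1/10}/\Lambda}=\Omega(k^{1/45})$, the right side is negative for large $t$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:lq}
Let $1\le q<2$ and $1\le\kappa<\infty$. The following condition is cheap: for all $z=N\xi$ with $\|z\|_2\le1$ and $\|\xi\|_q\le\sqrt\kappa$,
\[
|z^TEz|\le\begin{cases}
C\sqrt{\kappa\log(e+t/\kappa)}&\text{if }q=1,\\
C\sqrt\kappa\,t^{1-1/q}&\text{if }1<q<2.
\end{cases}
\]
\end{corollary}
\begin{proof}
Impose the condition of Theorem \ref{thm:sparse}. The sets $T_a$ increase with $a$. If $z,z'\in T_a$, then $(z\pm z')/2\in T_{2a}$, so polarization gives $|z^TEz'|\le C\phi(a)$. Also, any $a$-sparse vector $\eta$ has $N\eta\in\|\eta\|_2T_a$.

Let $\theta=1/q-1/2$ and $k=\lceil\kappa^{1/(2\theta)}\rceil$, so that $\|\xi\|_q\le k^\theta\le\sqrt{2\kappa}$. Sort the entries of $\xi$ by decreasing absolute value. The entries after position $a$ are at most $k^\theta a^{-1/q}$ in absolute value, so together they have $\ell_2$ norm at most $(k/a)^\theta$. Let $\xi^{(0)}$ consist of the first $k$ entries. Then $\|\xi^{(0)}\|_1\le\sqrt k$ by H\"older's inequality, and $\|N\xi^{(0)}\|_2\le2$. Thus $N\xi^{(0)}\in2T_k$.

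If $q=1$, cut the remaining entries into consecutive blocks of length $k$. The $\ell_2$ norm of each block is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block, so these $\ell_2$ norms sum to at most $1$. Hence $z\in3\operatorname{conv}T_k$ and $|z^TEz|\le C\phi(k)$, as required.

If $q>1$, let $\xi^{(\ell)}$ consist of the positions in $(2^{\ell-1}k,2^\ell k]$, for $\ell\ge1$. Then $N\xi^{(\ell)}\in2^{1-\ell\theta}T_{2^\ell k}$ for all $\ell\ge0$, and
\[
|z^TEz|\le C\sum_{\ell'\le\ell}2^{-(\ell+\ell')\theta}\phi(2^\ell k)\le Ck^\theta\sum_\ell(2^\ell k)^{-\theta}\phi(2^\ell k)\le Ck^\theta t^{1/2-\theta}.
\]
The last step uses $0<\theta<1/2$: the terms decay geometrically on both sides of $2^\ell k=t$.
\end{proof}

\section{Coresets of Optimal Size}
We now prove the upper bound in Theorem \ref{thm:main}. Dividing $A$ and $b$ by $\sqrt\lambda$, we may assume $\lambda=1$.

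We may also assume $b=0$. Otherwise let $x^*$ minimize $F$, with value $F^*>0$. Append to $A$ the column $(Ax^*-b)/\sqrt{F^*}$, which has norm at most $1$, and call the result $A'$. For any $x$, the vector $x'=(x-x^*,\sqrt{F^*})$ satisfies
\[
A'x'=Ax-b,\qquad\|x'\|_q\le\|x\|_q+\|x^*\|_q+\sqrt{F^*}\le3\sqrt{F(x)}.
\]
So an $(\epsilon/10)$-coreset for $(A',0)$ is an $\epsilon$-coreset for $(A,b)$. Replacing $(s,\kappa,\epsilon)$ by $(s+1,\kappa+1,\epsilon/10)$ changes the claimed bound by only a constant factor.

Let $M=A^TA+I$ and $v_i=M^{-1/2}a_i$. Then $\sum_iv_iv_i^T\preceq I$ and $\sum_i\|v_i\|_2^2\le s$. The query set
\[
Q=\{M^{1/2}x:\ F(x)\le1\}
\]
lies in the Euclidean unit ball, because $\|x\|_2\le\|x\|_q$. By homogeneity, $w$ is an $\epsilon$-coreset exactly when $|\sum_i(w_i-1)(v_i^Tz)^2|\le\epsilon$ for all $z\in Q$.

Each row of the following table will give one upper bound $st_0$. If $\kappa=\infty$, we omit rows 2--4 and the estimates below that involve $\kappa$.
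\[
\begin{array}{clll}
\text{row}&\text{range}&\text{discrepancy }\Phi(t)&\text{stopping value }t_0\\\hline
1&1\le q\le2&\sqrt t&C_2\,\epsilon^{-2}\\
2&1<q<2&\sqrt\kappa\,t^{1-1/q}&C_2\,(\sqrt\kappa/\epsilon)^q\\
3&q=1&\sqrt{\kappa\log(e+t/\kappa)}&C_2\sqrt{\kappa L}/\epsilon\\
4&q=1&\kappa&C_2\,\kappa/\epsilon\\
5&1\le q\le2&t^{1-1/q}+\psi(s)&C_2\,(s+\epsilon^{-q}+\psi(s)/\epsilon)
\end{array}
\]
Here $C_2\ge160$ is a large constant chosen last. No other constant depends on it.

\begin{lemma}\label{lem:step}
Fix a row of the table. Let $u_1,\dots,u_n$ satisfy \eqref{eq:frame}, with $t\ge t_0$ and $n\ge st/2$. Then there is $\chi\in[-1,1]^n$ with at least $n/4$ entries equal to $-1$ such that
\[
\tr E(\chi)=0,\qquad\|E(\chi)\|\le C\sqrt t,\qquad\sup_{z\in Q}|z^TE(\chi)z|\le C\Phi(t).
\]
\end{lemma}
\begin{proof}
We show that the two inequalities follow from a bounded number of cheap conditions and at most $n/20$ homogeneous linear equations. This is enough. Together with $\mathcal H$ and the trace condition, the equations define a subspace of codimension at most $n/9+n/20+1\le n/4$. We then apply (T2), and replace $\chi$ by $-\chi$ if necessary.

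Impose Lemma \ref{lem:basic}(i). This gives the spectral bound and row 1. Let $z=M^{1/2}x\in Q$. Then $z=N\xi$, where $N=(M/(\kappa+1))^{1/2}$ is a contraction and $\|\xi\|_q\le\sqrt{\kappa+1}$. Rows 2 and 3 follow from Corollary \ref{cor:lq}. Row 4 follows from Lemma \ref{lem:basic}(ii) with $N'=N$.

For row 5, let $P$ be the projection onto the eigenvectors of $A^TA$ with eigenvalue above $1$. Its rank $r$ is at most $2s$. Impose $PEP=0$. This takes at most $4s^2\le n/20$ equations, since $t\ge160s$. The matrix $\hat N=(I-P)(M/2)^{1/2}$ is a contraction, and $z=Pz+\sqrt2\,\hat Nx$ with $\|x\|_q\le1$. Hence
\[
|z^TEz|\le2\sqrt2\,\|\hat N^TEPz\|_{q'}+2\|\hat N^TE\hat N\|_{q\to q'}.
\]
By Lemma \ref{lem:basic}(i) and (ii), we may require the $2\to2$ norm of $\hat N^TE\hat N$ to be at most $4\sqrt t$, and its $1\to\infty$ norm to be at most $5$. By the Riesz--Thorin theorem, its $q\to q'$ norm is then at most $5t^{1-1/q}$.

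It remains to bound the first term. Suppose that $q=1$, and let the columns of $U$ be an orthonormal basis of the range of $P$. Then $Pz=U\eta$ with $\|\eta\|_1\le\sqrt r$, and also $Pz=PN\xi$. Lemma \ref{lem:basic}(ii), applied to $(\hat N,U)$ and to $(\hat N,PN)$, gives
\[
\|\hat N^TEPz\|_\infty\le5\min\{\sqrt r,\sqrt{\kappa+1}\}\le C\psi(s).
\]
If $q>1$, apply Lemma \ref{lem:basic}(iii) to $\hat N$ and $T=PQ$. We have $\gw(T)\le\sqrt r$. By \eqref{eq:moment}, we also have
\[
\gw(T)\le\sqrt{\kappa+1}\ \Ex\|NPg\|_{q'}\le C\sqrt\kappa\,r^{1-1/q}.
\]
So $\gw(T)\le C\psi(s)$, which completes row 5.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Fix a row of the table and start with all weights equal to $1$. We maintain
\begin{equation}\label{eq:inv}
\sum_iw_i\|v_i\|_2^2\le s,\qquad\sum_iw_iv_iv_i^T\preceq2I.
\end{equation}
Let $m$ be the number of nonzero weights and let $t=m/s$. Stop if $t\le t_0$.

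Otherwise, among the rows of $A$ with nonzero weight, take the $n=\lceil m/2\rceil$ with the smallest values of $w_i\|v_i\|_2^2$. These values are at most $2s/m=2/t$. So the vectors $u_i=\sqrt{tw_i/2}\,v_i$ satisfy \eqref{eq:frame}. Take $\chi$ from Lemma \ref{lem:step}, and replace $w_i$ by $w_i(1+\chi_i)$ on these rows. The weights stay nonnegative, and at least $m/8$ of them become zero. The matrix $\sum_iw_iv_iv_i^T$ changes by $(2/t)E(\chi)$, so its trace is preserved.

The values of $t$ in successive rounds exceed $t_0$ and decrease by a factor of at least $8/7$. Therefore $\sum t^{-1/2}\le Ct_0^{-1/2}$, where the sum is over the rounds performed so far. The total change in spectral norm is thus at most $Ct_0^{-1/2}\le1$, which preserves \eqref{eq:inv}. In every row of the table $\Phi(t)/\sqrt t$ is nonincreasing. So the final error on $Q$ is at most
\[
C\sum\frac{\Phi(t)}t\le C\,\frac{\Phi(t_0)}{\sqrt{t_0}}\sum t^{-1/2}\le C\,\frac{\Phi(t_0)}{t_0}.
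\]
This is at most $\epsilon$ for large $C_2$. In rows 1, 2, 4 and 5 this follows by substitution. In row 3 we have $t_0/\kappa\le C_2e^L$, so the error is at most $C\epsilon\sqrt{1+\log(1+C_2)}/C_2$.

The final coreset has at most $st_0$ rows. Choosing the best applicable row of the table proves the theorem.
\end{proof}

\subsection{The Modified Lasso and Other Special Cases}
\begin{corollary}
Let $1\le q\le2$.
\begin{itemize}
\item[(a)] With no restriction on $\lambda$, the optimal coreset size is $\Theta(s/\epsilon^q+\min\{s/\epsilon^2,s^{3/2}/\epsilon\})$. For the modified lasso it is $\Theta(\min\{s/\epsilon^2,s^{3/2}/\epsilon\})$.
\item[(b)] If $\kappa=O(1)$, the optimal size is $\Theta(s/\epsilon^q)$.
\item[(c)] If $s\ge\epsilon^{-2}$, the optimal size is $\Theta(s\tau)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $\kappa=\infty$ in Theorem \ref{thm:main}. Then $\tau=\epsilon^{-2}$ and $\psi(s)=\sqrt s$, and $s\le\sqrt s/\epsilon$ whenever $s\le\epsilon^{-2}$. In (b) we have $\tau=\Theta(\epsilon^{-q})$. In (c) we have $\tau\le s$.
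\end{proof}

\section{Conclusion and Discussion}
We have determined, up to constant factors, how far the coreset bounds of \cite{cds} for least squares with a squared $\ell_q$ penalty can be improved. Penalties with $q<2$ give a saving that the reduction to ridge regression does not capture: at high accuracy the size grows as $\epsilon^{-q}$ rather than $\epsilon^{-2}$. Weighted complete bipartite graphs are extremal in every regime.

Our results concern size only. We have not optimized the constants, which are very large in Theorem \ref{thm:sparse}, and we make no claim about running time. The bounds $O(s^{3/2}/\epsilon)$ and $O(s\kappa/\epsilon)$ for the modified lasso use only linear equations, polynomially many slabs and one spectral norm constraint, so they are natural candidates for a fast construction. It also remains open how the optimal dependence on $\epsilon$ varies with $q$ for $\ell_p$ losses with $p\ne2$.

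\begin{thebibliography}{99}
\bibitem{acw} H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM, 2017.
\bibitem{cds} R. Chhaya, A. Dasgupta, S. Shit. On coresets for regularized regression. ICML, 2020. arXiv:2006.05440.
\bibitem{cnw} M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.
\bibitem{bss} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
\bibitem{mjf} A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. NeurIPS, 2019.
\bibitem{kw} P. Kacham, D. Woodruff. Optimal deterministic coresets for ridge regression. AISTATS, 2020.
\bibitem{chu} T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.
\bibitem{lwz} L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
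\bibitem{mai} T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, D. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.
\bibitem{amop} M. Alishahi, A. Munteanu, S. Omlor, J. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.
\bibitem{rr20} V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
\bibitem{jrt} A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434.
\bibitem{bbvh} A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math., 2023. arXiv:2108.06312.
\bibitem{bjm} N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC, 2023.
\bibitem{bl} Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.
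\bibitem{crt} E. Cand\`es, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math., 2006.
\bibitem{kst} T. K\H{o}v\'ari, V. T. S\'os, P. Tur\'an. On a problem of K. Zarankiewicz. Colloq. Math., 1954.
\bibitem{gp} M. Ghashami, J. Phillips. Relative errors for deterministic low-rank matrix approximations. SODA, 2014.
\bibitem{royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat., 2014.
\bibitem{rr23} V. Reis, T. Rothvoss. Vector balancing in Lebesgue spaces. Random Structures Algorithms, 2023. arXiv:2007.05634.
\bibitem{kls} R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. Adv. Math., 2020. arXiv:1901.06731.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{tal} M. Talagrand. Upper and Lower Bounds for Stochastic Processes. Springer, 2014.
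\end{thebibliography}
\end{document}
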